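# Polynomial-time approximation and perfect sampling for closed multiclass queueing networks with nondecreasing service rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the product form distribution of a closed queueing network with $n$ nodes and $m$ classes of customers. For $m\ge2$ this distribution is in general neither separable nor log-concave. Suppose that every service rate is a nondecreasing function of the queue length and that the node weights can be evaluated efficiently, as holds for multiple-server and infinite-server nodes. We give a fully polynomial randomized approximation scheme for the normalizing constant, and a perfect sampler with polynomial expected running time. The bounds are polynomial in $n$, $m$ and the bit length of the data, so populations and numbers of servers may be exponentially large. The proof uses Lorentzian polynomials and a recent approximation scheme for common bases of polymatroids. Monotonicity cannot be dropped. If single servers are combined with any one fixed rate function that decreases somewhere, then neither algorithm exists unless $\mathrm{NP}=\mathrm{RP}$.

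## 1 Introduction

Closed product form networks [4] are a standard model of computer and communication systems. Their stationary distribution is explicit up to a normalizing constant, and computing this constant is the central algorithmic problem of the theory. With $m$ classes of $K_1,\dots,K_m$ customers, mean value analysis [20] visits all $\prod_r(K_r+1)$ population vectors. The recursion of Conway and Georganas [10] is exponential in the number of nodes instead. Monte Carlo summation [21] and perfect sampling [5] have been applied without a general polynomial bound. Chen and O'Cinneide [8] set the goal of a polynomial-time randomized algorithm and proved rapid mixing in special cases.

For one class, the distribution is a product of log-concave functions on a simplex. Kijima and Matsui [15] gave a rapidly mixing chain and a monotone chain for such products, and asked for extensions beyond the separable case. Their approach yields an approximation scheme and a perfect sampler for single-class networks with multiple servers [16]. For many classes with only single-server and infinite-server nodes, the constant is an integral of an explicit product of affine functions [17, 7], so log-concave integration applies. We know of no earlier polynomial bound for multiple servers when both $n$ and $m$ are part of the input.

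We give an approximation scheme and a perfect sampler for nondecreasing service rates, with populations written in binary. The main obstacle is a multinomial coefficient at each node, which destroys log-concavity. We remove its numerator by Euler's integral, as McKenna and Mitra [17] did for single servers. Barvinok [3] used a similar device for contingency tables. The resulting integrand is no longer explicit and is #P-hard to evaluate. We show that it is log-concave, using the theory of Brändén and Huh [6]. We then reduce its approximate evaluation to counting integral flows, which is covered by a recent preprint on polymatroids [19] (see [9] for matroids).

We also show that a single decrease of a rate function makes approximation NP-hard. For one class, Kijima and Matsui's method extends to some functions that are not log-concave. For many classes, log-concavity is the exact boundary.

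## 2 Preliminaries and Results

### 2.1 Multiclass Product Form Distribution

Let $K_1,\dots,K_m$ be nonnegative integers with sum $K\ge1$. The state space is the product of simplices
$$\Xi=\Big\{x=(x_{ir})\in\mathbb Z_+^{n\times m}\ \Big|\ \sum_i x_{ir}=K_r\ \ (r=1,\dots,m)\Big\}.$$
We write $x_i=\sum_r x_{ir}$. A function $f:\{0,\dots,K\}\to\mathbb R_+$ is *log-concave* if its support is a nonempty interval on which $\ln f$ is concave. Given log-concave functions $f_i$ and $h_{ir}$, put
$$w(x)=\prod_{i=1}^n\Big(x_i!\,f_i(x_i)\prod_{r=1}^m\frac{h_{ir}(x_{ir})}{x_{ir}!}\Big),\qquad C=\sum_{x\in\Xi}w(x),\qquad \pi(x)=\frac{w(x)}C. \tag{1}$$
Whether $C>0$ is a flow feasibility problem, and we assume that it holds. For $m=1$ the factorials cancel, and we obtain the distributions of [15].

The populations and the end points of the supports are given in binary. The *size* is a number $L\ge n+m+\log_2(K+1)$ with the following two properties, for each given function $f$ and each $k$ in its support:

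- $|\ln f(k)|\le 2^L$;
- a given deterministic procedure computes $\ln f(k)$ within $2^{-p}$ in time polynomial in $L$ and $p$.

**Example 1 ([4])** Let $\theta_{ir}\ge0$ be the rational demand of class $r$ at node $i$, and let $\mu_i(k)>0$ be the service rate of node $i$ when it holds $k$ customers. The stationary distribution is (1) with
$$h_{ir}(k)=\theta_{ir}^k,\qquad f_i(k)=\frac1{\mu_i(1)\cdots\mu_i(k)}.$$
The function $f_i$ is log-concave exactly when $\mu_i$ is nondecreasing. A node with $s_i\le\infty$ servers has $\mu_i(k)=\min\{k,s_i\}$. By Stirling's series, $L$ is then polynomial in the binary length of the $K_r$, $s_i$ and $\theta_{ir}$.

**Example 2** Let $h_{ir}(k)=\theta_{ir}^k$ and let each $f_i$ be supported on one point. Then $\pi$ is the noncentral hypergeometric distribution on contingency tables. If all margins equal $1$, then $C$ is the permanent of $(\theta_{ir})$. Thus exact computation of $C$ is #P-hard, and its approximation contains the problem solved in [13].

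The weight $w$ need not be log-concave. A single server holding $k$ customers from each of two classes contributes $\binom{2k}{k}$, which is strictly log-convex in $k$.

### 2.2 Main results

Since $C$ may have exponentially many digits, we output its logarithm.

**Theorem 2.1** *For log-concave $f_i$ and $h_{ir}$ given as above, a randomized algorithm returns $\hat c$ with $\Pr[\,|\hat c-\ln C|\le\varepsilon\,]\ge1-\delta$, in time polynomial in $L$, $1/\varepsilon$ and $\ln(1/\delta)$.*

Multiplying $h_{ir}(k)$ by $k$, or restricting $f_i$ to an interval, preserves log-concavity. Hence mean queue lengths and the probabilities $\pi(x_i\ge k)$, however small, can be approximated with relative error $\varepsilon$. The same holds for throughputs, which are ratios of normalizing constants.

**Theorem 2.2** *Under the same assumptions, an algorithm using fair random bits outputs a state distributed exactly according to $\pi$, in expected time polynomial in $L$.*

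**Theorem 2.3** *Fix $\gamma<1$ and a positive rational rate function $\mu$ with $\mu(\kappa)<\mu(\kappa-1)$ for some $\kappa\ge2$. Consider the networks of Example 1 in which every node is a single server or has rate function $\mu$, with populations in unary. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm estimates $\ln C$ within $n^\gamma$ with probability $3/4$, and none samples from $\pi$ within total variation distance $1/4$.*

We prove these theorems in Sections 3, 4 and 5, respectively.

## 3 Approximation Scheme

### 3.1 A Log-Concave Integral

For $u\in\mathbb R_{++}^n$ define
$$Z(u)=\sum_{x\in\Xi}\ \prod_{i}\Big(f_i(x_i)\,u_i^{x_i}\prod_r\frac{h_{ir}(x_{ir})}{x_{ir}!}\Big),\qquad \psi(u)=\ln Z(u)-\sum_iu_i .$$
Since $k!=\int_0^\infty z^ke^{-z}\,dz$, we have
$$C=\int_{\mathbb R_{++}^n}e^{\psi(u)}\,du. \tag{2}$$
More precisely, draw $x$ from $\pi$ and then draw independent gamma variables $u_i$ of shape $x_i+1$. Then $u$ has density $e^\psi/C$.

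A homogeneous polynomial of degree $d$ with nonnegative coefficients is *Lorentzian* if its support is M-convex and each of its partial derivatives of order $d-2$ has a Hessian with at most one positive eigenvalue. The zero polynomial and nonnegative forms of degree at most one are included.

**Theorem 3.1 (Brändén and Huh [6])** *Products of Lorentzian polynomials, and limits of those of a fixed degree, are Lorentzian. A nonzero Lorentzian polynomial is log-concave on the positive orthant.*

**Lemma 3.2** *The function $\psi$ is concave.*

**Proof:** Let $\sum_\alpha c_\alpha u^\alpha$ be Lorentzian of degree $d\le K$, and let $f$ be log-concave. We first check that $\sum_\alpha f(\alpha_i)c_\alpha u^\alpha$ is Lorentzian. This also follows from the results on linear operators in [6].

Suppose that $f$ is positive, so that the support is unchanged. Let $M$ be the Hessian of the derivative $\partial^\beta$ of the original polynomial, where $|\beta|=d-2$, and put $k=\beta_i$. Let $D$ be the identity matrix with its $i$th diagonal entry replaced by $f(k+1)/f(k)$. The new Hessian is
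$$f(k)\,DMD-\Big(\frac{f(k+1)^2}{f(k)}-f(k+2)\Big)M_{ii}\,e_ie_i^{\top}.$$
The subtracted matrix is positive semidefinite, so there is still at most one positive eigenvalue.

A general $f$ is the limit, as $\xi\downarrow0$, of $f(k')\xi^{|k-k'|}$, where $k'$ is the point of the support nearest to $k$. These functions are positive, and log-concave for small $\xi$. This proves the claim.

For each $r$, apply the operation with $h_{1r},\dots,h_{nr}$ to $(u_1+\dots+u_n)^{K_r}/K_r!$. Multiply the $m$ results, and apply the operation with $f_1,\dots,f_n$. The outcome is $Z$. Thus $Z$ is Lorentzian and $\ln Z$ is concave. $\square$

### 3.2 Evaluating the Integrand

We use the following result.

**Theorem 3.3 ([19])** *Let two integral polymatroids of the same total rank be given by rank oracles, with ranks in binary. The number of their common integer bases can be approximated within relative error $\varepsilon$, with probability $1-\delta$, in time polynomial in the size of the ground set, the binary input length, $1/\varepsilon$ and $\ln(1/\delta)$.*

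This theorem counts the integral flows in a directed graph with binary supplies and arc bounds. To see this, shift the bounds to $0\le x_e\le\bar x_e$ and assume feasibility. Let $b_v$ be the supply of vertex $v$. With $y_{e^+}=x_e$ and $y_{e^-}=\bar x_e-x_e$, the flows correspond to the nonnegative integral solutions of
$$y_{e^+}+y_{e^-}=\bar x_e\quad(\forall e),\qquad \sum_{e\text{ out of }v}y_{e^+}+\sum_{e\text{ into }v}y_{e^-}=b_v+\sum_{e\text{ into }v}\bar x_e\quad(\forall v).$$
Each of these two systems prescribes the totals on the blocks of a partition. It therefore describes the bases of a polymatroid, in which the rank of a set is the sum of the totals of the blocks that it meets. Both total ranks equal $\sum_e\bar x_e$.

We need to allow weights.

**Lemma 3.4** *Consider a directed graph with integral supplies. Each arc $e$ has an interval $I_e$ of integers and a concave function $g_e$ on $I_e$, given in the same way as $\ln f$ in Section 2.1. Let $\mathcal F\ne\emptyset$ be the set of flows with $x_e\in I_e$ for all $e$, and put $g(x)=\sum_eg_e(x_e)$.*

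*(a) The value $\max_{\mathcal F}g$ can be computed deterministically within $2^{-p}$, in time polynomial in the size and $p$.*

*(b) The value $\ln\sum_{x\in\mathcal F}e^{g(x)}$ can be estimated within $\varepsilon$, with probability $1-\delta$, in time polynomial in the size, $1/\varepsilon$ and $\ln(1/\delta)$.*

**Proof:** Let there be $E$ arcs, and let $I_e\subseteq[-U,U]$ with $U\ge1$. Approximate $g_e(k)$ within $2^{-q}$ by a multiple of $2^{-q}$, and subtract $2^{1-q}k^2$. The result is exactly concave and differs from $g_e$ by at most $3U^22^{-q}$. For a suitable polynomial $q$, we may therefore assume that the $g_e$ take exactly computable dyadic values. The scaling algorithm for convex cost flows [18, 1] finds a maximizer $x^*$ in polynomial time. This proves (a).

For (b), put $\eta=\varepsilon/6$, and take $q$ so large that the preceding change alters $g$ by at most $\eta$.

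*Normalization.* The residual graph of $x^*$ has no improving cycle. Shortest paths therefore give potentials $p_v$ such that $x_e^*$ maximizes $g_e(k)+(p_v-p_{v'})k$ on $I_e$, for every arc $e=(v,v')$. Let $c_e(k)$ be the amount by which this expression falls short of its maximum. Then $c_e$ is convex and nonnegative, and $c_e(x_e^*)=0$. The linear terms have a constant sum on $\mathcal F$, so
$$\sum_{x\in\mathcal F}e^{g(x)}=e^{g(x^*)}\sum_{x\in\mathcal F}\prod_e e^{-c_e(x_e)}.$$
The last sum is at least $1$. Put $P=\lceil E\ln(2U+1)+\ln(1/\eta)\rceil$. By binary search, shrink each $I_e$ to the interval on which $c_e\le P$. This decreases the last sum by at most $(2U+1)^Ee^{-P}\le\eta$.

*Reduction to few hinges.* Fix an arc and put $\zeta=\eta/E$. On each side of $x_e^*$ and for each $j=0,\dots,\lceil P/\zeta\rceil$, mark the farthest integer with $c_e\le j\zeta$. Also mark its outward neighbour, if that lies in $I_e$, and mark $x_e^*$. Two consecutive marks are either adjacent integers, or their values of $c_e$ differ by at most $\zeta$.

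Hence the linear interpolation of $c_e$ at the marks is within $\zeta$ of $c_e$ on $I_e$. This interpolation is convex, vanishes at $x_e^*$ and is at most $P$. It is therefore a sum of at most $J=O(P/\zeta)$ *hinges* $s\,d(k)$. Here $k_0$ is an integer, $d(k)$ is $(k-k_0)_+$ or $(k_0-k)_+$, and $0<s\le P$. Moreover $s\,d(k)\le P$ on $I_e$.

Put $N=\lceil2JP^2/\zeta\rceil$ and, for each hinge, $a=\lceil N/s\rceil$. Then
$$\frac da\le \frac PN\le\frac12,\qquad sd-\frac{P^2}N\le \frac{Nd}a\le sd.$$
Since $z\le-\ln(1-z)\le z+z^2$ for $0\le z\le1/2$, it follows that
$$\big|N\ln(1-d(k)/a)+s\,d(k)\big|\le P^2/N\qquad(k\in I_e).$$
Thus $e^{-c_e(k)}$ is within a factor $e^{2\zeta}$ of the product, over the hinges, of $\big((a-d(k))/a\big)^N$.

*Realization by arcs.* Let two parallel arcs carry $y$ and $k-y$.

- For $d(k)=(k-k_0)_+$, impose $0\le y\le a-1$ and $k-y\le k_0$.
- For $d(k)=(k_0-k)_+$, impose $1-a\le y\le0$ and $k-y\ge k_0$.

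Choose the remaining bound so wide that it is never active for $k\in I_e$. In both cases there are exactly $a-d(k)$ integral choices of $y$.

Replace $e$ by a series connection of one arc with interval $I_e$ and $N$ such pairs for each hinge. The new graph has polynomial size. Its number of integral flows, divided by the product of all the numbers $a^N$, is within a factor $e^{2\eta}$ of the truncated sum. We estimate this number by Theorem 3.3 and take logarithms, each with error at most $\eta$. The total error is at most $6\eta$. $\square$

Now take a vertex of supply $K_r$ for each class, a vertex of supply $0$ for each node, and a sink of supply $-K$. Give the arc from $r$ to $i$ the function $\ln h_{ir}(k)-\ln k!$. Give the arc from $i$ to the sink the function $\ln f_i(k)+k\ln u_i$. Lemma 3.4(b) then estimates $\psi(u)$ at any rational $u>0$.

### 3.3 Integration

The density $e^\psi$ may be exponentially thin in some directions, whereas Lemma 3.4(b) gives only inverse polynomial accuracy. To find suitable coordinates, we use a coarse approximation of $\psi$ that can be computed to high precision.

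Extend $\ln f_i$ and $\ln h_{ir}$ by linear interpolation between the integers of their supports. Let $\mathcal P$ be the polytope of real matrices with column sums $K_r$ for which all the extended functions are defined. Put
$$\phi(u)=\max_{x\in\mathcal P}\Big\{\sum_i\ln f_i(x_i)+\sum_{i,r}\Big(\ln h_{ir}(x_{ir})+x_{ir}+x_{ir}\ln\frac{u_i}{x_{ir}}\Big)\Big\}-\sum_iu_i .$$

**Lemma 3.5** *The function $\phi$ is concave, and $|\phi-\psi|\le P_0:=\lceil nm(2+\ln(K+1))\rceil$. At a rational $u>0$ it can be computed deterministically within $2^{-p}$, in time polynomial in $L$, $p$ and the length of $u$.*

**Proof:** The function $z\ln(u/z)$ is jointly concave in $(z,u)$, so $\phi$ is concave.

The linear interpolation of $-z\ln z$ on the grid $2^{-q}\mathbb Z_+$ has error at most $2^{-q}$. By total unimodularity, the interpolated objective attains its maximum over $\mathcal P$ at a grid point. Restricting $x$ to the grid thus lowers the maximum by at most $nm2^{-q}$. After scaling by $2^q$, Lemma 3.4(a) computes the restricted maximum.

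Now take $q=0$. For integers $0\le k\le K$,
$$0\le\ln k!-(k\ln k-k)\le1+\ln(K+1).$$
Also, $Z(u)$ lies between its largest term and $(K+1)^{nm}$ times that term. These bounds give $|\phi-\psi|\le P_0$. $\square$

We also use the following standard mixing bound.

**Theorem 3.6 (Applegate and Kannan [2])** *Let $g$ be concave and $\Lambda$-Lipschitz on $[-\rho,\rho]^n$. Divide this cube into $N^n$ congruent cubical cells, where $N\ge n\rho\Lambda$. Consider the lazy Metropolis chain that moves between centres of adjacent cells and has stationary distribution proportional to $e^g$. Its mixing time to error $\varepsilon$ is polynomial in $n$, $N$ and $\ln(1/\varepsilon)$.*

**Proof of Theorem 2.1:** Let $\eta\le1/4$ be a small constant multiple of $\varepsilon$.

*Localization.* Put $Q=[\eta/n,\ n(K+1)/\eta]^n$. A gamma variable of integral shape at most $K+1$ has density at most $1$ and mean at most $K+1$. By the description following (2), $Q$ carries at least $1-2\eta$ of the integral.

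By its definition, $\phi$ is Lipschitz on $Q$ with a constant of polynomial bit length. The ellipsoid method [12, Chapter 4] finds $u_0\in Q$ and a rational $t$ with
$$t\le\phi(u_0)\le\max_Q\phi\le t+1 .$$
Since $Z$ is nondecreasing, integration over $u_0+[0,1]^n$ gives a lower bound on $C$. Integration over $Q$ gives an upper bound:
$$e^{t-P_0-n}\le C\le2\,\mathrm{vol}(Q)\,e^{t+1+P_0}. \tag{3}$$

Choose a polynomially bounded integer $P\ge2P_0+n+\ln(\mathrm{vol}(Q)/\eta)$, and put
$$B=\{u\in Q\mid\phi(u)\ge t-P\}.$$
By (3), the integral of $e^\psi$ over $Q\setminus B$ is at most $\eta C$. It remains to integrate over $B$.

*Rounding.* The set $B$ is convex. It contains an explicit ball near $u_0$ whose radius has polynomial bit length, and Lemma 3.5 gives a weak membership oracle for it. By [12, Sections 4.3 and 4.6], we can compute affine coordinates $y$ in which $B$ contains the unit ball and lies in the concentric ball of radius $\rho=O(n^{3/2})$. We work in these coordinates and multiply by the Jacobian at the end.

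Put $H=t+1+P_0$. Choose a polynomially bounded $V\ge P+2P_0+1$ such that $e^{-V}(2\rho)^n$ is at most $\eta$ times the volume of the unit ball. Then $H-V\le\psi\le H$ on $B$.

*A Lipschitz extension.* Let $\|y\|_B$ be the gauge of $B$. It is convex and $1$-Lipschitz, and can be computed by bisection. Put
$$\sigma=\frac{\eta}{2(n+V)},\qquad \lambda(y)=H-\frac V\sigma\big(\|y\|_B-1+2\sigma\big).$$
Define $g=\min\{\psi,\lambda\}$ on $B$, and $g=\lambda$ outside $B$.

Where $\|y\|_B\ge1-\sigma$, we have $\lambda\le H-V$ and hence $g=\lambda$. So $g$ is locally concave, and therefore concave. Each point of $(1-\sigma)B$ is the centre of a ball of radius $\sigma$ inside $B$. By concavity, $\psi$ is $(V/\sigma)$-Lipschitz on $(1-\sigma)B$. It follows that $g$ is $\Lambda$-Lipschitz everywhere, with $\Lambda=V/\sigma$. We can estimate $g$ by Lemma 3.4(b), evaluating $\psi$ only at points safely inside $B$.

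We have $g=\psi$ on $(1-2\sigma)B$, $g\le\psi$ on $B$, and $g\le H-2V$ outside $B$. Concavity also gives $\psi((1-2\sigma)y)\ge\psi(y)-2\sigma V$ for $y\in B$. By the choices of $\sigma$ and $V$,
$$(1-\eta)\int_Be^\psi\le\int_{[-\rho,\rho]^n}e^g\le(1+\eta)\int_Be^\psi .$$

*Annealing.* Take $N=\lceil n\rho\Lambda/\eta\rceil$. For $0\le j\le N$, let $S_j$ be the sum of $e^{jg/N}$ over the cell centres. Then $S_0=N^n$, and $S_N$ times the volume of a cell is within a factor $e^\eta$ of $\int e^g$.

The ratio $S_{j+1}/S_j$ is the mean of $e^{g/N}$ under the distribution proportional to $e^{jg/N}$. On the cube, $e^{g/N}$ varies by at most a constant factor. By Theorem 3.6 and Hoeffding's inequality, polynomially many transitions estimate all these ratios within factors $e^{\eta/N}$, with joint probability at least $7/8$.

This procedure uses $g$ only in acceptance probabilities and sample means. Let $N'\ge N$ be a polynomial bound on the number of evaluations and random choices. Estimate each value of $g$ with error and failure probability at most $\eta/N'$, and round all probabilities to dyadic numbers within $\eta/N'$. The resulting run can be coupled with the exact run so that they visit the same cells, except with probability $O(\eta)$. On that event the logarithms of their outputs differ by at most $\eta$.

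The total error in $\ln C$ is thus $O(\eta)$ with probability at least $3/4$. The median of $O(\ln(1/\delta))$ runs has the required confidence. $\square$

## 4 Perfect Sampler

We combine the rejection method of Jerrum, Valiant and Vazirani [14] with an expensive correction that is rarely needed. The idea of the correction follows Göbel, Liu, Manurangsi and Pappik [11].

Take the pairs $(i,r)$ in a fixed order, and bisect the support of $h_{ir}$ until it is a single point. This gives a binary tree of depth at most $d=nm\lceil\log_2(K+1)\rceil$. Each vertex $v$ of the tree is an instance of (1), with constant $C_v$. We discard the vertices with $C_v=0$. The leaves are then the states of positive weight.

Let $\mathcal A$ be the algorithm of Theorem 2.1 with $\varepsilon=1/(2d+1)$ and $\delta=1/8$. An *estimate* of $\ln C_v$ is the median of $2b+1$ runs of $\mathcal A$, where $b\ge1$ is chosen below. It is *good* if its error is at most $\varepsilon$. This fails with probability at most $2^{-b}$.

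By (3) with $\eta=1/4$, we can deterministically compute $t$ such that $|t-\ln C|\le P_1$, where $P_1$ is polynomial in $L$.

**Algorithm 1 (One trial)**

**Step 1** Obtain an estimate of $\ln C$, and let $\hat c$ be the point of $[t-P_1,t+P_1]$ nearest to it.

**Step 2** Descend from the root. At each vertex, obtain fresh estimates $\hat c_v$ for the children $v$, and choose a child with probability proportional to $e^{\hat c_v}$. Let $x$ be the leaf reached, and let $q(x)$ be the product of the probabilities of the choices made.

**Step 3** Accept $x$ with probability $\min\{1,\ w(x)e^{-\hat c-1}/q(x)\}$.

Each probability here can be computed within $2^{-p}$ in polynomial time, by working with logarithms. We toss each coin exactly, by revealing the bits of a uniform number until the comparison is decided. This takes polynomial expected time.

**Lemma 4.1** *Let $\nu(x)$ be the probability that a trial accepts $x$. Put $\xi=16(2d+1)2^{-b}e^{2P_1}$. There is a number $a\ge1/16$ such that $(1-\xi)a\,\pi(x)\le\nu(x)\le a\,\pi(x)$ for all $x$.*

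**Proof:** For a state $x$ of positive weight,
$$\nu(x)=\mathrm E\big[\min\{q(x),\ \pi(x)\,Ce^{-\hat c-1}\}\big]. \tag{4}$$
The expectation is over $\hat c$ and the at most $2d$ estimates used along the path to $x$. Put $a=\mathrm E[Ce^{-\hat c-1}]$. The upper bound follows at once. Since $\hat c$ is good with probability at least $1/2$, we have $a\ge e^{-2}/2\ge1/16$.

If all the estimates in (4) are good, then
$$q(x)\ge e^{-2d\varepsilon}\pi(x)=e^{\varepsilon-1}\pi(x)\ge\pi(x)\,Ce^{-\hat c-1}.$$
The opposite event has probability at most $(2d+1)2^{-b}$, and $Ce^{-\hat c-1}\le e^{2P_1}$ always. This gives the lower bound. $\square$

**Proof of Theorem 2.2:** For an integer $s\ge1$, choose $b=s+\mathrm{poly}(L)$ so that $\xi\le2^{-s}$. A trial accepts with probability at least $1/32$. Let $\bar\nu$ be the distribution obtained by repeating trials until one accepts. By Lemma 4.1, $(1-2^{-s})\bar\nu\le\pi$. Hence
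$$\pi'=2^s\big(\pi-(1-2^{-s})\bar\nu\big)$$
is a probability distribution. We sample from $\bar\nu$ with probability $1-2^{-s}$, and from $\pi'$ otherwise. The output has distribution exactly $\pi$.

It remains to bound the cost of sampling from $\pi'$. Enumerating the random bits of $\mathcal A$ gives its exact output distribution at every vertex in time $2^{\mathrm{poly}(L)}$. The binomial formula then gives the distribution of each median. The number of possible values of a median is $2^{\mathrm{poly}(L)}$, independently of $b$.

We can therefore evaluate (4), and all partial sums of $\pi'$, within $2^{-p}$ in time $2^{\mathrm{poly}(L)}\mathrm{poly}(s,p)$. We sample from $\pi'$ by inversion, increasing $p$ until the result is determined. Precision $p$ is insufficient with probability $O(|\Xi|2^{-p})$. The expected cost is thus at most $2^{R(L)}\mathrm{poly}(s)$, for a polynomial $R$ that does not depend on $s$.

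With $s=R(L)$, both branches contribute a polynomial amount to the expected running time. $\square$

## 5 Rates That Decrease

**Proof of Theorem 2.3:** Put $f(k)=1/(\mu(1)\cdots\mu(k))$ and
$$q(z)=\sum_{j=0}^{\kappa}f(\kappa-j)\,\frac{z^j}{j!}.$$
The hypothesis on $\mu$ gives
$$(\ln q)''(0)=\frac{f(\kappa)f(\kappa-2)-f(\kappa-1)^2}{f(\kappa)^2}>0 .$$
Fix a rational $\tau>0$ such that $\chi(z)=\ln q(\tau z)$ is strictly convex on $[0,2]$. Fix an integer $\ell\ge1$ such that $\chi$ is $\ell$-Lipschitz on $[0,\infty)$. Put $\Delta=\chi(0)+\chi(2)-2\chi(1)>0$.

We reduce from the maximum cut problem on a graph with $N$ vertices and $E$ edges. Let $M$ be a power of $N$, chosen below, and put $A=\ell MN$ and $S=4A^2$. The network is as follows.

- For each vertex $v$ there are two single servers $v0$ and $v1$, and a class of $S$ customers with demand $1$ at both.
- For each ordered pair $(v,v')$ of adjacent vertices there are $M$ nodes with rate function $\mu$. Each of them has its own class of $\kappa$ customers, with demand $1$ at that node and demand $\tau/S$ at $v1$ and at $v'0$.

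All other demands are zero. We apply Euler's integral at the single servers only, and sum over each class. This gives
$$C=\int\prod_v\frac{(u_{v0}+u_{v1})^S}{S!}\,e^{-u_{v0}-u_{v1}}\prod_{(v,v')}q\Big(\frac{\tau(u_{v1}+u_{v'0})}S\Big)^M du .$$
Substituting $u_{v1}=St_vy_v$ and $u_{v0}=St_v(1-y_v)$, we obtain
$$C=(S+1)^N\,\mathrm E\exp\Big(M\sum_{(v,v')}\chi\big(t_vy_v+t_{v'}(1-y_{v'})\big)\Big). \tag{5}$$
Here $y_v$ is uniform on $[0,1]$, $St_v$ is gamma of shape $S+2$, and all these variables are independent.

Put $F(y)=\sum_{(v,v')}\chi(1+y_v-y_{v'})$. This function is convex on $[0,1]^N$. At a $0/1$ vector it equals $2E\chi(1)$ plus $\Delta$ times the size of the corresponding cut. Its maximum $F^*$ therefore determines the maximum cut.

The exponent in (5) differs from $MF(y)$ by at most $A\sum_v|t_v-1|$. Since $S=4A^2$,
$$\mathrm E\,e^{\pm A(t_v-1)}=(1\mp A/S)^{-(S+2)}e^{\mp A}\le e .$$
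Hence $\mathrm E\,e^{A|t_v-1|}\le2e$, and $\mathrm E\,e^{-A|t_v-1|}\ge1/(2e)$ by Jensen's inequality. Conditionally on $y$, the expectation in (5) is thus within a factor $e^{2N}$ of $e^{MF(y)}$.

The function $MF$ is $2A$-Lipschitz in each coordinate. Integrating over a box of side $1/(2A)$ at an optimal corner gives
$$(2eA)^{-N}e^{MF^*}\le\int_{[0,1]^N}e^{MF}\le e^{MF^*}. \tag{6}$$
Consequently
$$\ln C=MF^*+O(N\ln(MN)).$$
The network has $n=O(MN^2)$ nodes. Take $M=N^k$ for a constant $k\ge2$ so large that $n^\gamma=o(M)$. Then an estimate of $\ln C$ within $n^\gamma$ determines the maximum cut for large $N$. This proves the first assertion.

For the second assertion, take a sample $x$ from $\pi$. Put each vertex $v$ on side $1$, independently, with probability
$$\frac{x_{v1}+1}{x_{v0}+x_{v1}+2}.$$
This is equivalent to drawing the gamma variables $u$ given $x$, and then rounding each $y_v$ to $1$ with probability $y_v$.

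The density of $y$ is within a factor $e^{4N}$ of the normalized function $e^{MF}$. By (6),
$$\Pr[F(y)\le F^*-\Delta/2]\le e^{4N}(2eA)^Ne^{-M\Delta/2}=o(1).$$
Rounding does not decrease the expectation of the convex function $F$, and every nonoptimal cut has value at most $F^*-\Delta$. So we obtain a maximum cut with probability at least $1/2-o(1)$. A sampler with error $1/4$ still succeeds with probability at least $1/4-o(1)$, which implies $\mathrm{NP}=\mathrm{RP}$. $\square$

## 6 Concluding Remarks

Fix a positive rational rate function $\mu$ whose weights can be evaluated as in Section 2.1, and assume $\mathrm{NP}\ne\mathrm{RP}$. By our theorems, closed multiclass networks of single servers and nodes with rate function $\mu$ admit a fully polynomial randomized approximation scheme if and only if $\mu$ is nondecreasing. The same criterion holds for perfect sampling in polynomial expected time.

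The positive results use Theorem 3.3 only for polymatroids that are direct sums of simplices. The polynomials in our running times have high degree, and we do not claim that the algorithms are practical. It would be valuable to find a simple Markov chain for these networks whose mixing time is polynomial in $n$, $m$ and $\ln K$, as the chain of [15] is for one class. Another question concerns service rates that depend on the total population of a group of nodes. Lemma 3.2 does not cover them.

## References

[1] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, *Network Flows*, Prentice Hall, 1993, Chapter 14.

[2] D. Applegate and R. Kannan, Sampling and integration of near log-concave functions, STOC 1991.

[3] A. Barvinok, Enumerating contingency tables via random permanents, *Combin. Probab. Comput.* 17 (2008).

[4] F. Baskett, K. M. Chandy, R. R. Muntz and F. G. Palacios, Open, closed, and mixed networks of queues with different classes of customers, *J. ACM* 22 (1975).

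[5] A. Bouillard, A. Bušić and C. Rovetta, Perfect sampling for multiclass closed queueing networks, QEST 2015.

[6] P. Brändén and J. Huh, Lorentzian polynomials, *Ann. of Math.* 192 (2020).

[7] G. Casale, Accelerating performance inference over closed systems by asymptotic methods, *Proc. ACM Meas. Anal. Comput. Syst.* 1 (2017).

[8] W. Chen and C. A. O'Cinneide, Towards a polynomial-time randomized algorithm for closed product-form networks, *ACM Trans. Model. Comput. Simul.* 8 (1998).

[9] X. Chen and K. Liu, An FPRAS for counting common bases of two matroids, arXiv:2610.06724.

[10] A. E. Conway and N. D. Georganas, RECAL—a new efficient algorithm for the exact analysis of multiple-chain closed queuing networks, *J. ACM* 33 (1986).

[11] A. Göbel, J. Liu, P. Manurangsi and M. Pappik, Perfect sampling from rapid mixing, preprint, 2024.

[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

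[13] M. Jerrum, A. Sinclair and E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, *J. ACM* 51 (2004).

[14] M. Jerrum, L. Valiant and V. Vazirani, Random generation of combinatorial structures from a uniform distribution, *Theoret. Comput. Sci.* 43 (1986).

[15] S. Kijima and T. Matsui, Rapidly mixing chain and perfect sampler for logarithmic separable concave distributions on simplex, *DMTCS Proceedings* AD (2005).

[16] S. Kijima and T. Matsui, Randomized approximation scheme and perfect sampler for closed Jackson networks with multiple servers, *Ann. Oper. Res.* 162 (2008).

[17] J. McKenna and D. Mitra, Integral representations and asymptotic expansions for closed Markovian queueing networks: normal usage, *Bell Syst. Tech. J.* 61 (1982).

[18] M. Minoux, Solving integer minimum cost flows with separable convex cost objective polynomially, *Math. Programming Study* 26 (1986).

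[19] OpenAI, An FPRAS for common integer polymatroid bases with binary capacities, preprint, October 2026, github.com/openai/math.

[20] M. Reiser and S. S. Lavenberg, Mean-value analysis of closed multichain queuing networks, *J. ACM* 27 (1980).

[21] K. W. Ross, D. H. K. Tsang and J. Wang, Monte Carlo summation and integration applied to multiclass queuing networks, *J. ACM* 41 (1994).
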